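# When Does the Spectrum Control LoRA Rank? An Exact Decay Criterion for Nearly Uniform Attention with Independent Keys and Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the weighted spectrum of a target update implies about the best attention KL error $\mathcal E_r$ of a rank-$r$ LoRA query update when contexts may be arbitrarily long. We assume independent keys and queries, target score changes of bounded range, and target attention within a constant factor of uniform. Writing $t_r$ for the spectral tail per token, we prove

$$t_r^{3/2}/\sqrt r\ \lesssim\ \mathcal E_r\ \lesssim\ e^{O(\sqrt r)}\sqrt{t_r}.$$

The constants do not depend on context length or head dimension, and candidate scores are unrestricted. Neither power of $t_r$ and neither growth rate in $r$ can be improved. Our main result is an exact criterion: for nondecreasing $g$, eventual decay $t_r\le e^{-g(r)}$ forces $\mathcal E_r\to0$ uniformly over such heads if and only if $\sum_r g(r)r^{-3/2}=\infty$. In particular, for any polynomial decay rate there are heads of arbitrarily large dimension $d$ on which removing one percent of the error takes rank $\Omega(d/\log^2d)$. The construction adapts Enflo's and Davie's counterexamples to the approximation problem for Banach spaces.

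## 1 Introduction

A common way to choose the rank of a LoRA adapter (Hu et al., 2022) is to inspect the singular values of a dense update. Anonymous (2026) gives this practice a theoretical basis. That paper bounds the best rank-$r$ attention KL error from both sides by the tail $T_r$ of a task-weighted spectrum.

On rows with $n$ tokens, those two bounds differ by a factor of order at least $n$, even when attention is almost uniform. The same paper removes this factor by using the target's Fisher information, but only for candidates whose scores stay near the target scores.

This leaves a basic question: if the weighted spectrum decays quickly, must some low-rank update work, however long the context is? We study the case that seems most favorable to the spectrum, in which the target is far from saturation. The answer is no for every polynomial rate, and we determine exactly which rates suffice.

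**Results and contributions.** All results concern independent keys and queries, bounded target score changes, and nearly uniform target attention. Put $t_r=T_r/n$.

1. Theorem 3.1 bounds the unrestricted error $\mathcal E_r$ from both sides in terms of $t_r$, with no dependence on $n$ and no fourth-moment assumption. Proposition 3.2 shows that the lower bound is attained up to constants and that the power of $t_r$ in the upper bound is optimal.
2. Theorem 4.1 constructs heads with rapidly decaying spectrum on which low-rank updates achieve almost nothing. These heads satisfy the moment conditions of Anonymous (2026) with absolute constants.
3. Theorem 5.1 shows that decay $e^{-g(r)}$ guarantees a dimension-free sufficient rank exactly when $\sum_r g(r)r^{-3/2}$ diverges.
4. Section 6 transfers the bounds to fused multi-head adapters and the construction to joint query/key adapters.

**Positioning relative to prior work.** Anonymous (2026) shows that saturation can make the required rank smaller than the finite-logit rank by a constant factor. Our main construction goes in the opposite direction, has an unbounded gap, and uses an unsaturated target. Its chain of normalized traces comes from Enflo (1973) and Davie (1973). The new steps are to enforce that chain through softmax on rare tokens and to prove a matching positive result. Section 7 gives further comparisons.

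## 2 Problem Formulation

An attention row is a random triple $(z_0,K,h)$. It consists of pretrained scores $z_0\in\mathbb R^n$, keys $K\in\mathbb R^{n\times d_k}$, and a query-side activation $h\in\mathbb R^{d_h}$. We absorb the attention scale into $K$ and assume that $K$ and $h$ have finite second moments. For a query update $M$ and a target update $\Delta_*$, define

$$p_M=\operatorname{softmax}(z_0+KMh),\qquad p_*=p_{\Delta_*},$$

$$\mathcal L(M)=\mathbb E\,\mathrm{KL}(p_*\|p_M),\qquad \mathcal E_r=\inf_{\operatorname{rank}M\le r}\mathcal L(M).$$

Thus $\mathcal E_0$ is the error without adaptation. Our assumptions are as follows.

- **(A1)** $K$ and $h$ are independent.
- **(A2)** The entries of $K\Delta_*h$ have range at most $\tau$ almost surely, where $\tau>0$.
- **(A3)** $\Gamma^{-1}\le np_{*,i}\le\Gamma$ for every $i$ almost surely.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$, $G=\mathbb E K^\top\Pi K$, and $\Sigma=\mathbb E hh^\top$. The centered score error is $y_M=\Pi K(M-\Delta_*)h$. The spectral tail per token is

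$$t_r=\frac{T_r}{n}=\frac1n\sum_{i>r}\sigma_i\big(G^{1/2}\Delta_*\Sigma^{1/2}\big)^2=\min_{\operatorname{rank}M\le r}\frac1n\mathbb E\|y_M\|_2^2. \tag{1}$$

The last equality uses (A1) and the Eckart–Young theorem. Under (A3), the Fisher matrix $\operatorname{diag}(p_*)-p_*p_*^\top$ lies between $\Pi/(\Gamma n)$ and $\Gamma\Pi/n$. Hence $t_r$ is within a factor $\Gamma$ of the Fisher tail of Anonymous (2026).

Our examples are *plain* heads: $z_0=0$, $K$ is deterministic, and $h$ takes finitely many values. For a plain head, (A1) holds and (A2) implies (A3) with $\Gamma=e^\tau$. A key has *weight* $w$ if it occupies a fraction $w$ of the $n$ positions.

## 3 Rank–KL Bounds Without the Context Length

**Theorem 3.1 (Context-length-free bounds).** *Under (A1)–(A3), every $r\ge1$ satisfies*

$$\boxed{\frac1{8e\Gamma}\min\left\{t_r,\ \frac{t_r^{3/2}}{4\tau^2\sqrt r}\right\}\ \le\ \mathcal E_r\ \le\ e^{3\tau\sqrt r}\sqrt{\Gamma t_r}.} \tag{2}$$

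For comparison, Theorem 4.1 of Anonymous (2026) gives the upper bound $\min\{nt_r/4,\sqrt{2nt_r}\}$ and a lower bound that is at most $\sqrt{t_r/n}$. At fixed $t_r>0$, both become vacuous as $n\to\infty$.

The candidate behind our upper bound keeps the query features of the truncated SVD. It then refits their coefficients, giving extra weight to queries on which those features are large. The proof is in Appendix B.

**Proposition 3.2 (Both powers are optimal).**

*(a) Let $r$ be a power of four, $0<\tau\le1$, and $0<\delta\le1$ rational. Some plain head satisfying (A2) has, with absolute constants,*

$$t_r\asymp\tau^2\delta,\qquad \mathcal E_r\asymp\min\left\{t_r,\frac{t_r^{3/2}}{\tau^2\sqrt r}\right\}.$$

*(b) For every sufficiently small rational $\delta>0$, some plain head satisfying (A2) with $\tau=1$ has $t_1\le16\delta^2\log^2(1/\delta)$ and $\mathcal E_1\ge c\delta$, where $c>0$ is absolute.*

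Appendix C gives both examples. The next section shows that the exponential factor in (2) is also needed.

## 4 Rapid Spectral Decay Without Rank Reduction

**Theorem 4.1 (Heads that resist low-rank adaptation).** *There is an absolute constant $c>0$ with the following property. Let $0<\tau,\epsilon\le1$, and let $g:\mathbb N\to[0,\infty)$ be nondecreasing with $\sum_r g(r)r^{-3/2}<\infty$. For every sufficiently large power of two $r_0$, there are plain heads satisfying (A2), of arbitrarily large dimension $d_k=d_h=d$, such that*

$$t_r\le\exp\big(-g(r)-c\epsilon\tau\sqrt{r_0}\big)\qquad\text{for all }r\ge r_0, \tag{3}$$

$$\mathcal E_R\ge(1-\epsilon)\mathcal E_0\qquad\text{for all }R\le\frac{c\,\epsilon^2\tau^2d}{(g(d)+\log d)^2}. \tag{4}$$

*These heads have $\mathcal E_0\ge c\tau^2$ and $\log n\le(g(d)+\log d)/c$. For every matrix $C$, they also satisfy*

$$\mathbb E\|Ch\|_2^4\le12\big(\mathbb E\|Ch\|_2^2\big)^2. \tag{5}$$

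In the notation of Anonymous (2026), these heads have $\Lambda=1$, $\kappa_h=12$, and probability floor $e^{-\tau}/n$. Two choices of $g$ are instructive.

- With $g(r)=A\log r$, the context length is polynomial in $d$ and $t_r\le r^{-A}$ from a fixed rank onward. Yet removing more than an $\epsilon$ fraction of the error takes rank $\Omega(d/\log^2d)$.
- With $g=0$ and $\epsilon=1/2$, we get $\mathcal E_{r_0}=\Omega(\tau^2)$ and $t_{r_0}\le e^{-\Omega(\tau\sqrt{r_0})}$. So the factor $e^{3\tau\sqrt r}$ in (2) cannot be replaced by $e^{o(\sqrt r)}$.

The construction splits the head into blocks of doubling dimension. Almost every token sees only the first block, while a few rare tokens link each block to the next. On a matching query, a linking token receives two large contributions that cancel under the target.

An update that treats the two blocks differently destroys this cancellation. The spectrum discounts a token of weight $w$ by the factor $w$, but softmax reacts once its score exceeds about $\log(1/w)$. A useful update must therefore have a large normalized trace on every block, and a low-rank update cannot afford this on the last one. Appendix D contains the proof.

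## 5 Which Decay Rates Guarantee a Sufficient Rank?

Fix $\tau>0$, $\Gamma>1$, and a nondecreasing $g:\mathbb N\to[0,\infty)$. Consider all heads, of any dimension and context length, that satisfy (A1)–(A3) and

$$t_r\le e^{-g(r)}\qquad\text{for all }r\ge r_0.$$

Let $\mathcal E_R^{\sup}(r_0)$ be the supremum of $\mathcal E_R$ over this class.

**Theorem 5.1 (Exact decay criterion).**

$$\boxed{\lim_{R\to\infty}\mathcal E_R^{\sup}(r_0)=0\ \text{ for every }r_0\quad\Longleftrightarrow\quad\sum_{r\ge1}\frac{g(r)}{r^{3/2}}=\infty.} \tag{6}$$

For example, decay $\exp(-\sqrt r/\log r)$ is sufficient and decay $\exp(-\sqrt r/\log^2r)$ is not.

Necessity follows from Theorem 4.1. Sufficiency needs more than Theorem 3.1, which requires $g(r)$ to be of order $\sqrt r$ at a single rank. Appendix E instead averages candidates over many dyadic ranks, so that each contributes only a small part of its largest score errors.

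## 6 Fused Multi-Head and Joint Query/Key LoRA

Consider $H$ heads with $n$ tokens each and one stacked query update. Suppose the tuple of key matrices is independent of $h$ and each head satisfies (A2) and (A3). Choose a head uniformly at random and pad its keys with zero columns. This gives a single-head problem whose error is $\mathcal E_r^{\rm MH}/H$ and whose tail per token is $T_r^{\rm MH}/(Hn)$. Here $\mathcal E_r^{\rm MH}$ is the optimal summed KL and $T_r^{\rm MH}$ is the tail of the stacked weighted target. Theorem 3.1 and the sufficiency half of Theorem 5.1 apply to these quantities.

Adapting the keys does not repair the heads of Theorem 4.1. Regard the rows of $K$ as token representations, with pretrained key projection $I$ and query projection $0$. A query update $A$ and key update $B$ produce scores $K(I+B)^\top Ah$. Since $\operatorname{rank}((I+B)^\top A)\le\operatorname{rank}A$, the bound (4) holds for query rank $R$ even when $B$ is dense.

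## 7 Related Work

**Spectral bounds for attention.** We use the model and weighted tail of Anonymous (2026). Lee (2026) controls the attention error of a truncated logit matrix under a delocalization assumption on its singular vectors. Ha et al. (2026) use the softmax Fisher form as a leading-order proxy for attention KL. Theorem 4.1 shows that, without further assumptions, this proxy can underestimate the required LoRA rank by an unbounded factor.

**The approximation problem.** Mazur asked whether every continuous kernel $f(x,y)$ on the unit square is a uniform limit of sums $\sum_k c_kf(x,b_k)f(a_k,y)$. Grothendieck (1955) proved this equivalent to the approximation problem for Banach spaces. Enflo (1973) answered it negatively, and Davie (1973) simplified the construction. LoRA faces a similar constraint, since its factors must be built from frozen features. We borrow the doubling blocks, the cancellation between adjacent blocks, and the telescoping traces. Those works concern uniform approximation, whereas (6) relates an $L^2$ spectrum to a softmax loss.

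**Reweighting and robust approximation.** Lemma A.2 is a standard change of density, in the style of Maronna (1976) and Lewis (1978). The $\sqrt r$ in our upper bound is the projection constant of Kadec and Snobar (1971). It is known that $\ell_1$ low-rank approximation can behave very differently from the SVD (Song et al., 2017; Malykhin, 2020). The lower half of (2) gives the sharp equal-rank comparison for the KL error of bounded targets.

## 8 Limitations

Ordinary self-attention need not satisfy (A1), and (A3) excludes peaked attention. The examples are worst-case constructions with large constants and say nothing about how often trained models behave this way.

Their contexts are necessarily long, because $\mathcal E_r\le nt_r/4$. Near the threshold in (6), they are superpolynomially long in $d$. The examples in Proposition 3.2, unlike those in Theorem 4.1, do not have bounded fourth-moment constants. We do not determine the best constant in the exponent of (2) or the best convergence rate in (6).

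## 9 Conclusion

For independent keys and queries and bounded, nearly uniform targets, the weighted spectrum controls LoRA error independently of context length, but only weakly. It guarantees a dimension-free sufficient rank exactly under the decay condition (6). At slower rates, a guarantee needs more information, such as the context length or a bound on the candidate's largest scores.

## A Softmax and Reweighting Lemmas

Put $\phi(s)=e^s-1-s$ and $\psi(s)=\min\{s^2,|s|\}$. Then $\phi\ge\psi/e$. For $s\ge-1$, this holds because $\phi(s)/s^2$ is increasing and $\phi(-1)=1/e$. For $s<-1$, it follows from convexity.

**Lemma A.1 (Softmax estimates).** *Let $p$ be a probability vector with $\Gamma^{-1}\le np_i\le\Gamma$, and put $D(y)=\mathrm{KL}(p\|\operatorname{softmax}(\log p+y))$.*

*(a) $D(y)\le\frac\Gamma n\sum_i\phi(y_i)$, and $|D(y+y')-D(y)|\le\max_iy_i'-\min_iy_i'$.*

*(b) $n^{-2}\sum_{i,j}\psi(y_i-y_j)\le8e\Gamma D(y)$.*

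*(c) If $\sum_iy_i=0$ and $y_i=s$ for a fraction at least $w>0$ of the indices, then $s\le\log(\Gamma/w)+1+\Gamma D(y)$.*

*Proof.* With $b=\log\sum_ip_ie^{y_i}$, we have

$$D(y)=b-\sum_ip_iy_i=\sum_ip_i\phi(y_i-b).$$

The first claim in (a) follows from $b\le e^b-1$. Adding $y'$ changes both $b$ and $\sum_ip_iy_i$ by amounts in $[\min y',\max y']$, which gives the second.

For (b), average the inequality $\psi(y_i-y_j)\le4\psi(y_i-b)+4\psi(y_j-b)$ and use $\psi\le e\phi$.

For (c), we have $\Gamma D(y)\ge\frac1n\sum_i\phi(y_i-b)\ge b-1$ and $b\ge s+\log(w/\Gamma)$. ∎

In particular, (A2) implies $\mathcal E_0\le\tau$.

**Lemma A.2 (Reweighted orthonormal basis).** *Let $\omega:[0,\infty)\to(0,\infty)$ be continuous and bounded, with $\liminf_{s\to\infty}s\omega(s)>0$. Every finite-dimensional space of square-integrable random variables has a basis, written as a random vector $v$, with $\mathbb E[\omega(\|v\|_2)vv^\top]=I$.*

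*Proof.* Start from any basis $w$ and put $\Omega(s)=\int_0^st\omega(t)\,dt$. Consider

$$\mathbb E\,\Omega(\|Bw\|_2)-\log\det B$$

on matrices with $\det B>0$. The function $\Omega$ grows at least linearly, and $B\mapsto\mathbb E\|Bw\|_2$ is a norm. The objective therefore tends to infinity as $\|B\|\to\infty$ or $\det B\to0$, so it has a minimizer $B$.

Put $v=Bw$ and differentiate along $(I+sC)B$ at $s=0$. Boundedness of $\omega$ justifies differentiating under the expectation. We obtain $\mathbb E[\omega(\|v\|_2)v^\top Cv]=\operatorname{tr}C$ for every $C$. ∎

Below, $\omega$ also denotes the random variable $\omega(\|v\|_2)$. If the space has dimension at most $r$, taking traces gives

$$\mathbb E\,\omega\|v\|_2^2\le r. \tag{7}$$

## B Proof of the Context-Length-Free Bounds

**Lemma B.1 (A candidate with controlled scores).** *Assume (A1) and (A2). For every $r\ge1$ and $0<\delta\le1$, some $M$ of rank at most $r$ admits a splitting $y_M=y'+y''$ with*

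$$\|y'\|_\infty\le4\tau\sqrt r,\qquad \frac1n\mathbb E\|y'\|_2^2\le\frac{t_r}{\delta},\qquad \mathbb E\|y''\|_\infty\le\tau\sqrt r\,\delta.$$

*Proof.* Let $M^{\rm svd}$ attain the minimum in (1), and let $\mathcal W$ be the span of the coordinates of $M^{\rm svd}h$. Apply Lemma A.2 to $\mathcal W$ with a nondecreasing $\omega$ that equals $1$ on $[0,\sqrt r]$ and $1/\delta$ on $[2\sqrt r,\infty)$. By (7),

$$\mathbb E\omega\le2,\qquad \mathbb E\big[\|v\|_2^2;\ \|v\|_2>2\sqrt r\big]\le\delta r. \tag{8}$$

Write $v=Sh$, where $S$ has at most $r$ rows, and set $M=\Delta_*\mathbb E[\omega hv^\top]S$.

Condition on $K$, which by (A1) does not change the law of $h$. For each row $k$ of $\Pi K$, the function $k^\top Mh$ is the orthogonal projection of $k^\top\Delta_*h$ onto $\mathcal W$ in the $\omega$-weighted inner product. Since $1\le\omega\le1/\delta$,

$$\mathbb E\|y_M\|_2^2\le\mathbb E\,\omega\|y_M\|_2^2\le\mathbb E\,\omega\|y_{M^{\rm svd}}\|_2^2\le nt_r/\delta.$$

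Assumption (A2) gives $|k^\top\Delta_*h|\le\tau$. By Bessel's inequality and (8), the coefficient vector of the projection has norm at most $\sqrt2\tau$. Hence $\|y_M\|_\infty\le\tau(1+\sqrt2\|v\|_2)$.

This is at most $4\tau\sqrt r$ when $\|v\|_2\le2\sqrt r$, and at most $\tau\|v\|_2^2/\sqrt r$ otherwise. Let $y'$ and $y''$ be the restrictions of $y_M$ to these two events, and apply (8). ∎

*Proof of Theorem 3.1.* If $t_r=0$, then $\mathcal E_r=0$ by (1). Assume $t_r>0$.

**Upper bound.** Lemmas A.1(a) and B.1, together with $\phi(s)\le s^2e^{|s|}/2$, give

$$\mathcal E_r\le A/\delta+A'\delta,\qquad A=\tfrac12\Gamma e^{4\tau\sqrt r}t_r,\qquad A'=2\tau\sqrt r.$$

If $A\le A'$, take $\delta=\sqrt{A/A'}$. Otherwise use $\mathcal E_r\le\tau\le A'$. In both cases $\mathcal E_r\le2\sqrt{AA'}$. The inequality $2\sqrt s\le e^s$ at $s=\tau\sqrt r$ gives the claim.

**Lower bound.** Fix $M$ of rank at most $r$. Let $x$ be the difference of two independently and uniformly chosen rows of $K$. It is independent of $h$, and $\mathbb Exx^\top=2G/n$. Define the kernels

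$$F(x,h)=x^\top\Delta_*h,\qquad V(x,h)=x^\top Mh.$$

Then $|F|\le\tau$, and Lemma A.1(b) gives

$$\mathbb E\psi(F-V)\le8e\Gamma\mathcal L(M). \tag{9}$$

The singular values of the kernel $F$ are those of $\sqrt{2/n}\,G^{1/2}\Delta_*\Sigma^{1/2}$. Every kernel of rank at most $r$, bilinear or not, therefore has squared $L^2$ distance at least $2t_r$ from $F$. In particular, $2t_r\le\tau^2$, so $L=\tau\sqrt{r/t_r}\ge1$.

The functions $V(\cdot,h)$ lie in a space $\mathcal V$ of dimension at most $r$. Apply Lemma A.2 to $\mathcal V$ with $\omega(s)=\min\{1,L/s\}$. By (7),

$$\Pr(\|v\|_2>L)\le r/L^2=t_r/\tau^2.$$

Let $W(\cdot,h)$ be the $\omega$-weighted projection of $F(\cdot,h)$ onto $\mathcal V$. Bessel's inequality gives $|W|\le\tau\|v\|_2$, so $\omega|F-W|\le2\tau L$. Use orthogonality, and split according to whether $|F-V|\le1$:

$$\begin{aligned}\mathbb E\,\omega(F-W)^2&=\mathbb E\,\omega(F-W)(F-V)\\&\le\tfrac12\mathbb E\,\omega(F-W)^2+\max\{\tfrac12,2\tau L\}\,\mathbb E\psi(F-V).\end{aligned}$$

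The kernel $W\mathbf 1_{\{\|v\|_2\le L\}}$ has rank at most $r$, because $v$ depends only on $x$. Also $\omega=1$ when $\|v\|_2\le L$. Consequently,

$$2t_r\le\mathbb E\,\omega(F-W)^2+t_r\le\max\{1,4\tau L\}\,\mathbb E\psi(F-V)+t_r.$$

Combine this with (9) and take the infimum over $M$. ∎

## C Optimality of the Two Powers

Both examples use the same keys and queries in $\mathbb R^{2r}$. Give each of the first $r$ basis vectors weight $1/(4r)$ and each of the last $r$ weight $\delta/(4r)$. The remaining weight, at least $1/2$, goes to the zero key. Let $h$ have the same distribution. Then

$$\Sigma=\frac1{4r}\operatorname{diag}(I,\delta I),\qquad \Sigma/2\preceq G/n\preceq\Sigma,$$

where the lower comparison follows from Cauchy–Schwarz.

*Proof of Proposition 3.2(a).* We need orthogonal $r\times r$ matrices $B,C$ such that all entries of $B$, $C$, and $BC$ are $\pm r^{-1/2}$. For $r=4$, let $B$ be the normalized Sylvester matrix and $C=\frac12\mathbf 1\mathbf 1^\top-I$. Then $BC$ is $B$ with its last three rows negated. Tensor powers cover every power of four. Set

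$$\Delta_*=\frac{\tau\sqrt r}{2}\begin{pmatrix}-\sqrt\delta\,BC&B\\C&0\end{pmatrix}.$$

Its entries lie in $[-\tau/2,\tau/2]$, so (A2) holds. The matrix $\Sigma^{1/2}\Delta_*\Sigma^{1/2}$ is orthogonally equivalent to

$$\frac{\tau\sqrt\delta}{8\sqrt r}\begin{pmatrix}-I&I\\I&0\end{pmatrix}.$$

Hence $t_r\asymp\tau^2\delta$.

Replace the zero block of $\Delta_*$ by $-sI$, where $s=\frac\tau2\sqrt{r/\delta}$. The Schur complement vanishes, so the resulting matrix has rank $r$. Its score error is $-s$ on key–query pairs of total weight $\delta^2/(16r)$ and zero elsewhere. Lemma A.1(a) and $\phi(-s)\le\psi(s)$ give

$$\mathcal E_r\le\frac{e\delta^2}{16r}\psi(s)\lesssim\min\left\{\tau^2\delta,\frac{\tau\delta^{3/2}}{\sqrt r}\right\}.$$

Theorem 3.1 supplies the reverse inequality. ∎

*Proof of Proposition 3.2(b).* Take $r=1$ and

$$\Delta_*=\frac12\begin{pmatrix}\alpha&1\\1&0\end{pmatrix},\qquad \alpha=\frac1{32\log(1/\delta)}.$$

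Replacing the zero entry of $\Delta_*$ by $1/(2\alpha)$ gives a rank-one matrix. Thus $t_1\le\delta^2/(64\alpha^2)$, which is the stated bound.

Suppose $\operatorname{rank}M\le1$ and $\mathcal L(M)\le c\delta$. Apply Lemma A.1(b) to pairs containing a zero key:

$$\sum_{i,j}\Sigma_{ii}\Sigma_{jj}\,\psi\big((M-\Delta_*)_{ij}\big)=O(c\delta).$$

For small $c$ and $\delta$, this forces $M_{12},M_{21}\ge1/4$ and $|M_{11}-\alpha/2|\le\sqrt\delta<\alpha/2$. Therefore

$$M_{22}=M_{12}M_{21}/M_{11}\ge2\log(1/\delta).$$

On the second basis query, the candidate gives the zero keys total probability at most $4\delta$, while the target gives them at least $1/(2e)$. By Pinsker's inequality, the KL on this query exceeds an absolute positive constant. The query has probability $\delta/4$, which is a contradiction when $c$ is small. ∎

## D Construction and Lower Bound for Theorem 4.1

### D.1 Vectors linking consecutive blocks

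Put $q_j=2^j$, and let $E_j$ be the Euclidean space with coordinates indexed by the field $\mathbb F_{q_j}$. We use Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38): if $q$ is a power of two and $f\in\mathbb F_q[x]$ has odd degree $D$, then

$$\Big|\sum_{x\in\mathbb F_q}(-1)^{\operatorname{Tr}f(x)}\Big|\le(D-1)\sqrt q.$$

**Lemma D.1.** *For each $j\ge2$, there are unit vectors $a_f\in E_j$ and $b_f\in E_{j+1}$, indexed by a set $P_j$ of size $q_j^3$, with the following properties.*

*(i) Within each vector, all coordinates have the same absolute value. For $j\ge3$, any two distinct members of the combined list $(a_f)_{f\in P_j}$, $(b_f)_{f\in P_{j-1}}$ have inner product at most $6q_j^{-1/2}$ in absolute value.*

*(ii) For uniform $f\in P_j$, we have $\mathbb Ea_fa_f^\top=I/q_j$, $\mathbb Eb_fb_f^\top=I/q_{j+1}$, and $\mathbb Ea_fb_f^\top=0$.*

*(iii) Every linear functional $Z$ of $a_f$ alone, or of $b_f$ alone, satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$.*

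*Proof.* For a polynomial $f$ over $\mathbb F_q$, write $\xi_f=q^{-1/2}\big((-1)^{\operatorname{Tr}f(x)}\big)_x$. Let $P_j$ be the additive group of polynomials $c_1x+c_3x^3+c_5x^5$ over $\mathbb F_{q_j}$.

Choose an injective $\mathbb F_2$-linear map $\iota:P_j\to P_{j+1}$ whose image contains every polynomial $c_1x+c_3x^3$. This is possible because $2(j+1)\le3j\le3(j+1)$.

As a function of $f$, a coordinate of $\xi_f$ times a coordinate of $\xi_{\iota(f)+x^7}$ is a constant multiple of a character of $P_j$. At most $2q_j^2<q_j^3$ characters arise this way. Choose a character $\chi$ different from all of them, and set

$$a_f=\xi_f,\qquad b_f=\chi(f)\,\xi_{\iota(f)+x^7}.$$

Weil's bound gives (i). Orthogonality of characters gives $\mathbb Ea_fb_f^\top=0$.

A product of two or four coordinates of $a_f$, or of $b_f$, has mean zero unless its indices satisfy $\sum x_i=\sum x_i^3=0$. These equations force the indices to pair up. Indeed, if $x_1+x_2=x_3+x_4=s\ne0$, then $x_1^3+x_2^3=s^3+sx_1x_2$ gives $x_1x_2=x_3x_4$, and hence $\{x_1,x_2\}=\{x_3,x_4\}$. The remaining cases are immediate.

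The second and fourth moments of each vector thus agree with those of normalized independent signs. This proves the rest of (ii) and (iii). ∎

### D.2 The head

Write $r_0=q_m$, with $m\ge3$ large in terms of $g,\tau,\epsilon$. Set

$$\theta=\tau/48,\qquad \lambda=\epsilon\theta\sqrt{r_0}/100,$$

and take any integer $J>\max\{m,\lambda\}$. The head space is $E_m\oplus\dots\oplus E_J$, of dimension $d=2q_J-q_m$. The target update is $\Delta_*=\theta I$.

**Queries.** Draw independent uniform indices $f_j\in P_j$ and independent uniform signs $\varepsilon_j$, and let

$$h=\sum_{j=m}^{J-1}\varepsilon_jq_j^{1/4}(a_{f_j}-b_{f_j}).$$

By Lemma D.1(ii), $\Sigma$ is block diagonal and scalar on each block. It equals $q_m^{-1/2}I$ on $E_m$ and $(2q_J)^{-1/2}I$ on $E_J$.

By parts (ii) and (iii) and Minkowski's inequality, every linear functional of one summand satisfies $\mathbb EZ^4\le12(\mathbb EZ^2)^2$. Expanding the fourth power shows that sums of independent symmetric variables preserve this bound. Applying Minkowski's inequality to the sum of squared coordinates of $Ch$ proves (5).

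**Keys.** With $e_x$ denoting coordinate vectors, define the bulk keys and rare keys by

$$\mathcal B=\{\pm q_m^{1/4}e_x:e_x\in E_m\},$$

$$\mathcal K_j=\{\pm q_j^{1/4}(a_f+b_f):f\in P_j\}\quad(m\le j<J),$$

$$\mathcal K_J=\{\pm q_J^{1/4}e_x:e_x\in E_J\}.$$

Give each key in $\mathcal K_j$ weight $2^{-\ell_j}$, where

$$g_j=g(\min\{4q_j,d\}),\qquad \ell_j=\lceil2g_j+2\lambda\rceil+4j.$$

Since $|\mathcal K_j|\le2q_j^3$ and $g_j$ is nondecreasing,

$$\operatorname{weight}(\mathcal K_j\cup\dots\cup\mathcal K_J)\le4q_j^{-1}e^{-g_j-\lambda}. \tag{10}$$

Divide the remaining weight equally among the bulk keys. All weights are realized with $n=2q_m2^{\ell_J}$ positions. Because $m,\lambda<J\le\log_2d$, both $\ell_J$ and $\log n$ are $O(g(d)+\log d)$, with absolute constants. Opposite keys have equal weight, so $\Pi K=K$.

**Score range.** A bulk key has $k^\top h=\pm1$, and a key in $\mathcal K_J$ has $|k^\top h|\le1$.

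For $k=q_j^{1/4}(a_f+b_f)$, the product $k^\top h$ has at most four terms. They involve

$$\langle a_f,b_{f_{j-1}}\rangle,\quad\langle a_f,a_{f_j}\rangle,\quad\langle b_f,b_{f_j}\rangle,\quad\langle b_f,a_{f_{j+1}}\rangle.$$

If $f=f_j$, the middle two terms cancel. In either case, each remaining term has absolute value at most $6$ after scaling, by Lemma D.1(i). Thus all target scores lie in $[-\tau/2,\tau/2]$, and (A2) holds.

### D.3 The spectral tail

For $r\ge d$, the tail is zero. For $r_0\le r<d$, let $j<J$ be the largest index with $\dim(E_m\oplus\dots\oplus E_j)\le r$. Then $r\le\min\{4q_j,d\}$, so $g(r)\le g_j$.

Take $M$ to be $\theta$ times the orthogonal projection onto these blocks. It is exact on $\mathcal B$ and on $\mathcal K_i$ for $i<j$. The projection commutes with $\Sigma$, so the mean squared score error on any other key is at most $\theta^2k^\top\Sigma k\le1/4$. Equations (1) and (10) give $t_r\le e^{-g(r)-\lambda}$, which proves (3).

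### D.4 The KL lower bound

Let $M$ have rank at most $R$, with $R$ as in (4). We may assume $\mathcal L(M)\le\mathcal E_0\le1$. Let $M_{jj}$ be the diagonal block of $M$ on $E_j$, and put $s_j=\operatorname{tr}(M_{jj})/q_j$.

Apply Lemma A.1(c) to $y_M$, with $\Gamma\le e$. Since the keys are symmetric and target scores have magnitude at most $1/2$,

$$\mathbb E\max_{k\in\mathcal K_j}|k^\top Mh|\le\ell_j+6. \tag{11}$$

**Consecutive traces are close.** For $m\le j<J$, Lemma D.1(ii) and independence of the signs give

$$\mathbb E\big[\varepsilon_jq_j^{1/4}(a_{f_j}+b_{f_j})^\top Mh\big]=\sqrt{q_j}\,(s_j-s_{j+1}).$$

The left side is at most $\ell_j+6$ by (11). Summing over $j$ yields

$$s_m-s_J\le\frac{7\lambda}{\sqrt{r_0}}+\sum_{j\ge m}\frac{2g(4q_j)+4j+7}{\sqrt{q_j}}.$$

The series converges, because $g$ is nondecreasing and $\sum_r g(r)r^{-3/2}<\infty$. For $m$ sufficiently large, independently of $J$, we obtain

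$$s_m-s_J\le\epsilon\theta/10. \tag{12}$$

**The last trace is small.** Let $Q$ be the orthogonal projection onto $E_J$. Hölder's inequality and (5) give

$$\mathbb E\|QMh\|_2\ge\big(\mathbb E\|QMh\|_2^2/12\big)^{1/2}\ge\frac{\|M_{JJ}\|_F}{\sqrt{12}\,(2q_J)^{1/4}}.$$

Also $\max_{k\in\mathcal K_J}|k^\top Mh|\ge q_J^{-1/4}\|QMh\|_2$. By (11), it follows that $\|M_{JJ}\|_F\le5\sqrt{q_J}(\ell_J+6)$. Since $\operatorname{rank}M_{JJ}\le R$,

$$s_J\le\frac{\sqrt R\,\|M_{JJ}\|_F}{q_J}\le5(\ell_J+6)\sqrt{\frac R{q_J}}\le\frac{\epsilon\theta}{10}. \tag{13}$$

The last step holds when the absolute constant in (4) is small enough. Combining (12) and (13) gives $s_m\le\epsilon\theta/5$.

**A small first trace leaves the error in place.** Condition both attention distributions on the bulk positions, and let $\mathbb E_k$ denote the uniform average over $\mathcal B$. The conditional target has density $1+(k^\top h)\tanh\theta$ relative to the uniform distribution. Its KL divergence from uniform is

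$$D_\theta=\theta\tanh\theta-\log\cosh\theta=\int_0^\theta\frac{s\,ds}{\cosh^2s}\ge\frac{2\theta^2}5.$$

Since $\mathbb E_kk=0$, its KL divergence from the conditional candidate is

$$D_\theta+\log\mathbb E_ke^{k^\top Mh}-\tanh\theta\ \mathbb E_k\big[(k^\top h)(k^\top Mh)\big].$$

The logarithm is nonnegative by Jensen's inequality. The matrix $\mathbb E_kkk^\top$ is $q_m^{-1/2}$ times the projection onto $E_m$, so the last expectation has mean $s_m$ over $h$. The mean conditional KL is therefore at least

$$D_\theta-s_m\tanh\theta\ge(1-\epsilon/2)D_\theta.$$

By (10), the rare keys have total weight at most $4/r_0$, and all target scores are bounded by $1/2$. Hence the bulk has target probability $1-O(1/r_0)$ on every query, and $\mathcal E_0=D_\theta+O(1/r_0)$. The chain rule for KL now gives

$$\mathcal L(M)\ge\big(1-O(1/r_0)\big)(1-\epsilon/2)D_\theta\ge(1-\epsilon)\mathcal E_0$$

for sufficiently large $r_0$. The same estimates give $\mathcal E_0\ge c\tau^2$. This completes the proof of Theorem 4.1. ∎

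## E Proof of the Decay Criterion

**Convergent series.** Monotonicity gives $2g(d)/\sqrt d\le\sum_{r\ge d}g(r)r^{-3/2}\to0$. The range of ranks in (4) therefore grows without bound as $d\to\infty$.

Apply Theorem 4.1 with $\epsilon=1/2$ and score range $\tau'=\min\{1,\tau,\log\Gamma\}$. For a fixed large $r_0$, it gives $\mathcal E_R^{\sup}(r_0)\ge c(\tau')^2/2$ for every $R$.

**Divergent series.** Fix $r_0$ and an integer $m$ with $2^m\ge r_0$. By monotonicity, $\sum_jg(2^j)2^{-j/2}$ diverges. It still diverges after we delete the terms with $j<m$ or $g(2^j)<2^{j/4}$.

List the remaining powers of two as $r_1<r_2<\cdots$. Put $\gamma_k=g(r_k)$ for $k\ge1$ and $\gamma_0=0$. Summation by parts gives

$$\sum_{k\le N}\frac{\gamma_k-\gamma_{k-1}}{\sqrt{r_k}}\ge(1-2^{-1/2})\sum_{k\le N}\frac{\gamma_k}{\sqrt{r_k}}\longrightarrow\infty.$$

We can thus choose $N$ and weights $\lambda_1,\dots,\lambda_N$, depending only on $g,\tau,m$, such that

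$$\sum_k\lambda_k=1,\qquad 0\le\lambda_k\le\frac{\gamma_k-\gamma_{k-1}}{16\tau\sqrt{r_k}}. \tag{14}$$

Take any head in the class. Apply Lemma B.1 at rank $r_k$ with $\delta=e^{-\gamma_k/2}$, obtaining $M_k$ and a splitting $y_k'+y_k''$. The update $M=\sum_k\lambda_kM_k$ has rank at most $2r_N$, and

$$y_M=\sum_k\lambda_ky_k'+\sum_k\lambda_ky_k''.$$

Choose one token position uniformly, and let $Y_k$ be the corresponding coordinate of $y_k'$. Then

$$|Y_k|\le4\tau\sqrt{r_k},\qquad \mathbb EY_k^2\le e^{-\gamma_k/2}.$$

Put $Y=\sum_k\lambda_kY_k$. If every $|Y_k|\le1$, then $\phi(Y)\le Y^2\le\sum_k\lambda_kY_k^2$.

Otherwise, let $k$ be the largest index with $|Y_k|>1$. The terms after $k$ contribute at most $1$ to $|Y|$. By (14), the bounds on the terms up to $k$ telescope to $\gamma_k/4$. Hence $\phi(Y)\le e^{|Y|}\le e^{1+\gamma_k/4}Y_k^2$.

In both cases $\phi(Y)\le\sum_ke^{1+\gamma_k/4}Y_k^2$, so

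$$\mathbb E\phi(Y)\le e\sum_ke^{-\gamma_k/4}.$$

For the other part of the error, Lemma B.1 and (14) give

$$2\,\mathbb E\Big\|\sum_k\lambda_ky_k''\Big\|_\infty\le\sum_k\frac{\gamma_k}{8}e^{-\gamma_k/2}\le\sum_ke^{-\gamma_k/4}.$$

Combine these estimates using Lemma A.1(a). Since $\gamma_k\ge r_k^{1/4}$ and $r_N$ does not depend on the head,

$$\mathcal E_{2r_N}^{\sup}(r_0)\le(e\Gamma+1)\sum_{j\ge m}\exp\big(-2^{j/4}/4\big).$$

The right side tends to zero as $m\to\infty$, and $\mathcal E_R^{\sup}(r_0)$ is nonincreasing in $R$. This proves Theorem 5.1. ∎
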